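\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\At}{\widetilde A}
\newcommand{\Ah}{\widehat A}
\newcommand{\bt}{\tilde b}
\newcommand{\ut}{\tilde u}
\newcommand{\eps}{\varepsilon}

\title{A sharp inner-accuracy threshold for the backward stability of split-preconditioned FGMRES in four precisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing backward error bounds for FGMRES with general preconditioners contain a factor that can grow with the condition number of the right preconditioner. We bound the error of the four-precision split-preconditioned method in terms of the accuracy of its preconditioning steps instead. Suppose that each step, viewed as a solve with the left-preconditioned matrix, has relative residual at most $\delta<1/2$ and relative forward error at most $\eta$. For a numerically nonsingular system, a zero initial guess, and a suitable stopping tolerance, rounding errors are amplified in $k$ iterations by at most $\max\{1,(\delta+\eta)/(1-\delta)\}^{k-1}$, times $(1+\eta)/(1-2\delta)$ and a polynomial in the dimension. This gives backward stability for the left-preconditioned system, without restarts, when $2\delta+\eta\le1$. Examples in binary floating point arithmetic show that the threshold and the rate are sharp. We also give a bound for preconditioners of arbitrary quality and, when solves with the left preconditioner are backward stable, a sharper bound for the original system.
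\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be nonsingular, and suppose that
\begin{equation}\label{eq:system}
Ax=b
\end{equation}
is solved by flexible GMRES (FGMRES) \cite{Saad} with a split preconditioner $P=M_LM_R$. We write
\[
\At=M_L^{-1}A,\qquad \bt=M_L^{-1}b,\qquad \Ah=M_L^{-1}AM_R^{-1}.
\]
Algorithm~\ref{alg} is the mixed precision variant of Carson and Dau\v{z}ickait\.{e} \cite{CD}. It uses unit roundoffs $u_A$, $u_L$, $u_R$ for operations with $A$, $M_L$, $M_R$, and $u$ for everything else. Bars mark computed quantities, and $\|\cdot\|$ is the 2-norm.

Unpreconditioned GMRES with modified Gram--Schmidt (MGS) is backward stable for numerically nonsingular matrices \cite{PRS}. For FGMRES, backward stability has been established for particular factorization-based preconditioners \cite{ADGP,AD}. The main theorem of \cite{CD} treats general preconditioners. Under a restriction on $u_R$, it bounds the residual by a rounding error level times $\|\At\|\|\bar Z_k\|\|M_R(\bar x_k-x_0)\|$, plus lesser terms. This product can exceed $\|\At\|\|\bar x_k\|$ by a factor as large as $\kappa(M_R)$, even for an excellent preconditioner.

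Later analyses keep a factor of this kind. It is $\kappa(\bar Z_k)$ in the modular framework of Buttari, Higham, Mary, and Vieubl\'e \cite{BHMV}; see also \cite{BLMV} on the choice of precisions. Carson and Ma \cite{CM} allow the columns of $\bar Z_k$ to be scaled, and Burke, Carson, and Ma \cite{BCM} use $\|\bar Z_k\|\|\bar y_k\|/\|\bar x_k\|$. Preconditioned Krylov methods do sometimes lose accuracy \cite{Jiao,EGN}. The remedies analyzed in \cite{BHMV,Jiao,EGN} are restarting, refinement, and extra precision.

We ask when Algorithm~\ref{alg} needs no remedy. Regard $\bar z_j$ as an approximate solution of $\At z=v_j$, with relative residual $\delta$ and relative forward error $\eta$. G\"uttel and Nyman \cite{GN} showed that $\delta\le1/2$ is the sharp condition for guaranteed convergence in exact arithmetic. We show that the corresponding condition for backward stability is $2\delta+\eta\le1$. The results are as follows.
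\begin{itemize}
\item Theorem~\ref{th:general} applies to right preconditioners of any quality. It recovers the bound of \cite{CD}. When the computed Hessenberg matrix has full numerical rank, it also gives a bound in which neither $\|M_R\|$ nor $\|\bar Z_k\|$ occurs.
\item Theorem~\ref{th:threshold} is an a priori result for $\delta<1/2$, a numerically nonsingular $\At$, and a tolerance not too close to $u$. It proves termination and bounds the error growth per iteration by $\max\{1,(\delta+\eta)/(1-\delta)\}$.
\item Corollary~\ref{cor:original} passes to \eqref{eq:system} when solves with $M_L$ are backward stable. The factor $\min\{\kappa(M_L),\kappa(\At)\}$ of \cite{CD} is replaced by $\|M_L\|\|\At\|/\|A\|$, which is never larger.
\item Theorem~\ref{th:sharp} shows that the growth in Theorem~\ref{th:threshold} occurs in floating point arithmetic, with $A$ and $M_R$ commuting and symmetric positive definite.
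\end{itemize}

Section~\ref{sec:analysis} states and discusses these results, Section~\ref{sec:LU} applies them to LU preconditioners, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\begin{algorithm}[t]
\caption{Four-precision split-preconditioned FGMRES \cite{CD}}\label{alg}
\begin{algorithmic}
\State $r_0=M_L^{-1}b-M_L^{-1}(Ax_0)$ \Comment{$u_A$, $u_L$, $u$}
\State $\beta=\|r_0\|$; $v_1=r_0/\beta$ \Comment{$u$}
\For{$k=1,\dots,n$}
\State $z_k=M_R^{-1}v_k$ \Comment{$u_R$}
\State $w=w_k=M_L^{-1}(Az_k)$ \Comment{$u_A$, $u_L$}
\For{$i=1,\dots,k$}
\State $h_{ik}=v_i^Tw$; $w=w-h_{ik}v_i$ \Comment{$u$}
\EndFor
\State $h_{k+1,k}=\|w\|$; $Z_k=[z_1,\dots,z_k]$; $H_k=(h_{ij})\in\mathbb R^{(k+1)\times k}$ \Comment{$u$}
\State find $\alpha_k=\min_y\|\beta e_1-H_ky\|$ and the minimizer $y_k$ \Comment{$u$}
\State \textbf{if} $\alpha_k\le\tau\beta$ \textbf{then return} $x_k=x_0+Z_ky_k$ \Comment{$u$}
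\State $v_{k+1}=w/h_{k+1,k}$ \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Finite precision analysis}\label{sec:analysis}
The normwise relative backward error of $\bar x_k$ for \eqref{eq:system} equals $\|b-A\bar x_k\|/(\|b\|+\|A\|\|\bar x_k\|)$ \cite[Theorem 7.1]{Higham}, and likewise for $\At x=\bt$.

We use the standard model of floating point arithmetic without overflow or underflow, and assume $b\ne0$ and $\bar\beta\neq0$. The least squares problem is solved by Givens rotations, which produce a triangular factor $\bar R_k$, followed by back substitution. The number $\bar\alpha_k$ is the modulus of the last entry of the rotated right-hand side, and $\bar\alpha_0=\bar\beta$. The comparison with $\tau\bar\beta$ is treated as exact. By $\bar x_k$ we mean the vector that would be returned on stopping at iteration $k$.

Let $\ut=c_0n^3u$, where $c_0$ is an absolute constant fixed in Appendix~\ref{app:A}. Throughout, we assume that for $z=x_0,\bar z_1,\bar z_2,\dots$,
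\begin{equation}\label{eq:model}
\begin{gathered}
\|fl(\At z)-\At z\|\le\eps\|\At\|\|z\|,\qquad \|fl(M_L^{-1}b)-\bt\|\le\eps_b\|\bt\|,\\
\ut\le\eps\le1/10,\qquad \eps_b\le1/10,
\end{gathered}
\end{equation}
where conversions between precisions are included. This is the model of \cite{CD}. In the notation used there, to first order,
\[
\eps=\ut+u_A\psi_A+u_L\psi_L,\qquad \eps_b=u+c(n)u_L\|E_LM_L\|,
\]
where $\psi_A$ and $\psi_L$ measure the amplification of errors made with $A$ and $M_L$, and $c(n)u_LE_L$ bounds the perturbation of $M_L^{-1}$. Our bounds do not neglect higher order terms. Put
\[
\nu=(3\eps+\eps_b)\kappa(\At),\qquad \xi=\|x\|+\|x_0\|,\qquad \xi_0=\|x-x_0\|+\nu\xi .
\]

We need no error model for $M_R$. The vectors $\bar z_j$ may come from a fixed, variable, or nonlinear preconditioner, applied in any precision. From now on let
\[
v_j=\bar v_j/\|\bar v_j\|,\qquad t_j=\At^{-1}v_j .
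\]
We measure the preconditioning steps by
\begin{align}
\|\omega_j\At\bar z_j-v_j\|&\le\delta, \label{eq:delta}\\
\|\omega_j\bar z_j-t_j\|&\le\eta\|t_j\|. \label{eq:eta}
\end{align}
The nonzero scalars $\omega_j$ may be chosen freely and appear only in the analysis. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_k)$.

As in \cite{ADGP,AD,CD}, the analysis has four stages:
\begin{enumerate}
\item the MGS process;
\item the least squares solve;
\item the formation of $\bar x_k$;
\item a bound involving the entries $\bar y_{k,j}$ of $\bar y_k$.
\end{enumerate}
The new part is the fourth stage. Instead of bounding $\|\bar Z_k\|$ and $\|\bar y_k\|$ separately, we bound
\[
S_k=\sum_{j=1}^k\|\bar z_j\|\,|\bar y_{k,j}| .
\]
The product of the first $j-1$ subdiagonal entries of the Hessenberg matrix divides our bound for $\|\bar z_j\|$ and multiplies our bound for $|\bar y_{k,j}|$. It therefore cancels from $S_k$.

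\begin{theorem}\label{th:general}
Assume \eqref{eq:model}, and let $k\le n$ be any iteration of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] If $\bar R_k$ is nonsingular, then
\begin{equation}\label{eq:res}
\|\bt-\At\bar x_k\|\le2\sqrt k\,\bar\alpha_k+(\eps_b+2\ut)\|\bt\|+4\eps\|\At\|(\|x_0\|+S_k).
\end{equation}
\item[(ii)] Let \eqref{eq:eta} hold for $j\le k$, with $\eta$ of any size. Put $\chi=\ut\|\bar H_k\Omega\|_F$ and
\[
\sigma_k=\sigma_{\min}(\bar H_k\Omega)-\chi,\qquad \delta_k=\max_{j\le k}\|\bar H_k\Omega e_j-e_j\|+\chi .
\]
If $\sigma_k>0$, then $\bar R_k$ is nonsingular and
\begin{equation}\label{eq:Sgeneral}
S_k\le\frac{(1+\eta)\xi_0}{\sigma_k}\sum_{j=0}^{k-1}\min\Big\{q_k^{\,j},\ 2\kappa(\At)\frac{\bar\alpha_j}{\bar\beta}\Big\},
\qquad q_k=\frac{\delta_k+\eta+\nu(1+\eta)}{\sigma_k}.
\end{equation}
If moreover $k=n$, then $\bar\alpha_n\le5\chi\bar\beta/\sigma_n$.
\end{enumerate}
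\end{theorem}

The parameters in (ii) describe the preconditioned problem. For a fixed preconditioner in exact arithmetic, with $\Omega=I$, we have $\sigma_k\ge\sigma_{\min}(\Ah)$ and $\delta_k\le\|I-\Ah\|$, and we can take $\eta=\|I-P^{-1}A\|$. In finite precision,
\begin{equation}\label{eq:link}
\begin{aligned}
\sigma_k&\ge\sigma_{\min}(\At\bar Z_k\Omega)-7\eps\|\At\|\|\bar Z_k\Omega\|_F,\\
\delta_k&\le1+\|\At\bar Z_k\Omega\|+7\eps\|\At\|\|\bar Z_k\Omega\|_F .
\end{aligned}
\end{equation}

Suppose that $\eta$, $\delta_k$, $1/\sigma_k$, and $\nu$ are bounded. By \eqref{eq:Sgeneral}, a bounded number of iterations then amplifies the errors by a bounded factor, regardless of $\kappa(M_R)$. For longer runs, suppose that $q_k>1$ and $\bar\alpha_j\le C\varrho^j\bar\beta$ with $0<\varrho<1$. A minimum is at most a weighted geometric mean, so each term of the sum is at most
\[
\big(2C\kappa(\At)\big)^{\vartheta},\qquad \vartheta=\frac{\log q_k}{\log(q_k/\varrho)}<1 .
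\]
Linear convergence thus limits the loss to a fractional power of the condition number.

Our main result makes no assumption on $\bar H_k$ or on the orthogonality of the computed basis.

\begin{theorem}\label{th:threshold}
Assume \eqref{eq:model}. Let \eqref{eq:delta} and \eqref{eq:eta} hold at every iteration performed, with $\delta<1/2$, and let
\begin{equation}\label{eq:hyp}
\nu(1+\eta)\le\frac{1-2\delta}{16n},\qquad \frac{128n\ut}{(1-2\delta)^2}\le\tau<1 .
\end{equation}
Then Algorithm~\ref{alg} does not break down, and it meets its stopping test at an iteration $k\le\min\{n,\lceil2\log_2(2/\tau)\rceil\}$. Define
\[
q=\frac{\delta+\eta}{1-\delta},\qquad G=\frac{1+\eta}{1-2\delta}\max\{1,q\}^{k-1},\qquad \zeta=40n(\tau+\eps_b+\eps G).
\]
Then
\begin{equation}\label{eq:main}
S_k\le8nG\xi_0,\qquad \|\bt-\At\bar x_k\|\le\zeta\|\At\|(\|x\|+\|x_0\|).
\end{equation}
If in addition $\|x_0\|\le\|x\|$ and $\zeta\kappa(\At)\le1/4$, then
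\begin{equation}\label{eq:be}
\frac{\|\bt-\At\bar x_k\|}{\|\bt\|+\|\At\|\|\bar x_k\|}\le4\zeta,\qquad
\frac{\|x-\bar x_k\|}{\|x\|}\le2\zeta\kappa(\At).
\end{equation}
In particular, $G=(1+\eta)/(1-2\delta)$ whenever $2\delta+\eta\le1$.
\end{theorem}

For example, $\delta=\eta=1/3$ gives $G=4$. If also $M_L=I$, $u_A=u$, $x_0=0$, and $\tau$ has its least permitted value, the remaining hypotheses reduce to $c(n)u\kappa(A)\le1$ for a polynomial $c(n)$. The backward error is then at most $c(n)u$.

\begin{corollary}\label{cor:original}
Assume \eqref{eq:model}. Suppose that $\|fl(Az)-Az\|\le\ut_A\|A\|\|z\|$, and that each computed solution $\bar w$ of a system $M_Lw=s$ satisfies $\|s-M_L\bar w\|\le\ut_L\|M_L\|\|\bar w\|$, conversions included. Put
\[
\gamma=\frac{\|M_L\|\|\At\|}{\|A\|},\qquad \eps'=\ut_A+\gamma(2\ut_L+3\ut).
\]
At every iteration with nonsingular $\bar R_k$,
\begin{equation}\label{eq:resorig}
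\|b-A\bar x_k\|\le2\sqrt k\,\|M_L\|\bar\alpha_k+\eps'\|A\|(\xi+S_k).
\end{equation}
Under the hypotheses of \eqref{eq:be}, the output satisfies
\begin{equation}\label{eq:beorig}
\frac{\|b-A\bar x_k\|}{\|b\|+\|A\|\|\bar x_k\|}\le40n(\gamma\tau+\eps'G).
\end{equation}
\end{corollary}

Appendix~\ref{app:A} proves these three results and \eqref{eq:link}.

\subsection{Comparison with existing bounds}
For $M_L=I$, a residual bound of the form \eqref{eq:res}, involving $|\bar Z_k||\bar y_k|$, is due to Arioli and Duff \cite[Theorem 3.1]{AD}. Our contribution is the control of $S_k$.

The main theorem of \cite{CD} assumes that the matrices orthogonalized by MGS have full numerical rank, that the Givens sines stay away from one, and that
\[
\rho=c(n,k)\|M_R\|\big(u\|\bar Z_k\|+u_R\|E_R\|\big)<1,
\]
where $E_R$ is the analogue of $E_L$ for $M_R$. Under these conditions $\|\bar y_k\|$ is bounded there, to first order, by a multiple of $\|M_R(\bar x_k-x_0)\|/(1-\rho)$, and $\bar\alpha_k$ is treated as negligible. Since $S_k\le\sqrt k\|\bar Z_k\|\|\bar y_k\|$, inequality \eqref{eq:res} then gives that theorem up to dimensional constants. None of the three conditions is assumed in our results. For a poor preconditioner the older estimate of $S_k$ may be the better one, and the smaller of the two can be used.

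The gain can be arbitrarily large. For small $\lambda>0$ take $M_L=I$, $x_0=0$, and
\[
A=\operatorname{diag}(1,\lambda^2),\qquad M_R^{-1}=\operatorname{diag}(1,\tfrac54\lambda^{-2}),\qquad b=(1,\lambda)^T .
\]
In exact arithmetic two iterations are needed, $x=(1,\lambda^{-1})^T$, $\|Z_2\|=\frac54\lambda^{-2}$, and $\|y_2\|=\|M_Rx\|\ge1$. The lines spanned by $z_1$ and $z_2$ meet at an angle $O(\lambda)$. Each of the factors from \cite{CD,BHMV,CM,BCM} listed in the introduction is therefore at least of order $\lambda^{-1}=\kappa(A)^{1/2}$. On the other hand, $\|I-\Ah\|=\|I-P^{-1}A\|=1/4$. For small enough unit roundoffs, Theorem~\ref{th:threshold} applies with $G=4$.

For the original system, $M_L=A\At^{-1}$ and $\At=M_L^{-1}A=\Ah M_R$ give
\[
1\le\gamma\le\min\Big\{\kappa(M_L),\ \kappa(\At),\ \|\Ah\|\frac{\|M_L\|\|M_R\|}{\|A\|}\Big\}.
\]
The minimum of the first two entries is the factor in \cite{CD}. For a symmetric splitting $M_R=M_L^T$, the third entry is $\|\Ah\|\|P\|/\|A\|$. It tends to one as $\Ah\to I$, whereas the first two are then about $\kappa(A)^{1/2}$.

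\subsection{Choosing the precisions}
Suppose that the target is a backward error of order $u$ for \eqref{eq:system}, and that the hypotheses of \eqref{eq:beorig} hold.
\begin{itemize}
\item $u_A$. The factor $\psi_A$ enters the hypotheses but not the bound \eqref{eq:beorig}, so $u_A=u$ suffices. This is consistent with the left-preconditioned experiments in \cite{CD}, where the backward error stays near $u$ although $\psi_A$ exceeds $10^6$.
\item $u_L$. The bound weights $\ut_L$ and $\ut$ by the same factor $\gamma$, which suggests $u_L\approx u$.
\item $u_R$. This precision acts only through $\delta$ and $\eta$. For a fixed $M_R$, let $\rho_1$ and $\rho_2$ bound the relative residual and relative forward error of the computed solutions of $M_Rz=\bar v_j$. With $\omega_j=\omega/\|\bar v_j\|$ for any $\omega\ne0$, the identity $M_R^{-1}v_j=P^{-1}At_j$ shows that we may take
\begin{equation}\label{eq:fixed}
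\delta=\|I-\omega\Ah\|+\rho_1\|\omega\Ah\|,\qquad
\eta=\|I-\omega P^{-1}A\|+\rho_2\|\omega P^{-1}A\| .
\end{equation}
Any $u_R$ that keeps $2\delta+\eta\le1$, with $\delta$ bounded away from $1/2$, is sufficient.
\end{itemize}

\subsection{Sharpness}
The next theorem concerns the rounding errors that are actually committed, not perturbations chosen within an error model.

\begin{theorem}\label{th:sharp}
Let $0<\delta<1$, $\eta>0$, $q=(\delta+\eta)/(1-\delta)$, and let $n\ge2$ satisfy $q^{n-1}>2$. There are commuting symmetric positive definite $A,M_R\in\mathbb R^{n\times n}$, a vector $b$, and numbers $u_0,\tau_0>0$ with the following properties. The entries of $A$, $M_R^{-1}$, and $b$ are dyadic rationals, and the eigenvalues of $M_R^{-1}A$ lie in $(1-\delta,1+\eta)$.

Run Algorithm~\ref{alg} in binary floating point arithmetic with $M_L=I$, $x_0=0$, $\tau\le\tau_0$, and all unit roundoffs equal to $u\le u_0$. Apply $M_R^{-1}$ as a stored matrix, and accumulate $\bar Z_k\bar y_k$ from the first column to the last, rounding each product and each sum. Then $n$ iterations are performed, \eqref{eq:delta} and \eqref{eq:eta} hold in all of them, and
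\[
\frac{\|b-A\bar x_k\|}{\|b\|+\|A\|\|\bar x_k\|}\ge\frac{q^{n-1}-2}{8}\,u,\qquad k=1,\dots,n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:B}. The problem is fixed while $u\to0$, so $u\kappa(A)$ is as small as we please. For $\delta<1/2$ and the least permitted $\tau$, all hypotheses of Theorem~\ref{th:threshold} therefore hold for small $u$. Hence the base $q$ cannot be reduced, and no bound $c(n)u$ with polynomial $c(n)$ is valid when $2\delta+\eta>1$. The case $n=2$ shows that a small $\delta$ alone is not enough, since $q\ge\eta$.

For right preconditioning with commuting symmetric positive definite $A$ and $M_R$, the threshold is $\kappa(M_R^{-1}A)=2$. If $\kappa(M_R^{-1}A)\le2$ and $\rho_1,\rho_2\le1/(16n)$, then \eqref{eq:fixed} allows $\delta=\eta=1/3+1/(12n)$, and $G$ is bounded by an absolute constant. For any $\kappa_0>2$, take $\delta=\eta=(\kappa_0-1)/(\kappa_0+1)$ in Theorem~\ref{th:sharp}. This gives problems with $\kappa(M_R^{-1}A)<\kappa_0$ and $q=\kappa_0-1>1$.

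\section{Example: LU preconditioner}\label{sec:LU}
Let $\bar L\bar U=A+\Delta A$ be an approximate factorization, and take $M_L=\bar L$, $M_R=\bar U$, and $u_R\ge u$. Substitution gives $(\bar U+\Delta U_j)\bar z_j=\bar v_j$ with $|\Delta U_j|\le c(n)u_R|\bar U|$. With $\Delta_j=\Delta A+\bar L\Delta U_j$ and $z=\bar z_j/\|\bar v_j\|$, we have
\[
\At z-v_j=-(\bar L^{-1}\Delta_jA^{-1}\bar L)\At z,\qquad z-t_j=-A^{-1}\Delta_jz .
\]
If $\|\bar L^{-1}\Delta_jA^{-1}\bar L\|$ and $\|A^{-1}\Delta_j\|$ are at most $1/4$, then \eqref{eq:delta} and \eqref{eq:eta} hold with $\delta=\eta=1/3$.

For Gaussian elimination with unit roundoff $u_f$, we have $|\Delta A|\le c(n)u_f|\bar L||\bar U|$ \cite[Theorem 9.3]{Higham}. It is then enough that
\[
c(n)(u_f+u_R)\,\kappa(\bar L)\,\|A^{-1}\|\,\big\||\bar L||\bar U|\big\|\le1/4 .
\]
In this case $\bar U=\At(I+A^{-1}\Delta A)$ also gives $\gamma\le\frac43\|\bar L\|\|\bar U\|/\|A\|$. Under the other hypotheses of \eqref{eq:be}, with the least permitted $\tau$, the backward error for \eqref{eq:system} is at most a polynomial in $n$ times
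\[
u_A+(u+u_L)\frac{\|\bar L\|\|\bar U\|}{\|A\|}.
\]
This bound is uniform in $b$. It includes solutions of small norm, for which \cite{CD} points out that the earlier bound can deteriorate.

\section{Concluding remarks}\label{sec:end}
For numerically nonsingular systems and inner residuals $\delta<1/2$, the worst-case growth of rounding errors in FGMRES is governed by $(\delta+\eta)/(1-\delta)$. The condition number of $M_R$ does not enter the bound, and $u_R$ matters only through $\delta$ and $\eta$. For less accurate preconditioners, Theorem~\ref{th:general} gives a bound that depends on the computed Hessenberg matrix.

The threshold is a worst-case statement, and many problems beyond it will be solved stably. We have not optimized the powers of $n$ in the bounds or in the lower limit on $\tau$, and we do not claim that the exponent $\vartheta$ is sharp.

\appendix
\section{Proofs of the upper bounds}\label{app:A}
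Fix an iteration $k\le n$, and write $\beta=\bar\beta$, $\bar H=\bar H_k$, and $y=\bar y_k$, with entries $y_j$. Define $v_{k+1}$ as if the algorithm continued, or as any unit vector if $\bar h_{k+1,k}=0$. Let $V=[v_1,\dots,v_{k+1}]$, and let $U$ be the strictly upper triangular part of $V^TV$. Then $Ue_1=0$. Since $\|Ve\|^2=\|e\|^2+2e^TUe$,
\begin{equation}\label{eq:VU}
\big|\|Ve\|-\|e\|\big|\le2\|Ue\|\qquad\text{for all }e\in\mathbb R^{k+1}.
\end{equation}
Below, $O(\cdot)$ denotes a scalar or vector of the indicated size, with an absolute constant. We choose $c_0$ large enough to cover these finitely many constants.

\subsection{Stage 1: MGS}
The relations in this stage go back to Bj\"orck \cite{Bjorck}. Let $w^{(0)}=\bar w_j$, and let $w^{(i)}$ be the vector computed by the $i$th projection. As $\|\bar v_i-v_i\|=O(nu)$, the standard bounds for inner products and vector updates give
\begin{align*}
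\bar h_{ij}&=v_i^Tw^{(i-1)}+O(nu)\|w^{(i-1)}\|,\\
w^{(i)}&=w^{(i-1)}-\bar h_{ij}v_i+O(nu)\|w^{(i-1)}\|,\qquad 1\le i\le j,\\
w^{(j)}&=\bar h_{j+1,j}v_{j+1}+O(nu)\|w^{(j)}\| .
\end{align*}
Thus $\bar h_{ij}^2+\|w^{(i)}\|^2=(1+O(nu))\|w^{(i-1)}\|^2$. It follows that $\|w^{(i)}\|\le2\|\bar w_j\|$ and $\|\bar He_j\|=(1+O(n^2u))\|\bar w_j\|$. Summing the updates gives
\[
w^{(i)}=\sum_{l=i+1}^{j+1}\bar h_{lj}v_l+O(n^2u)\|\bar w_j\|,\qquad 0\le i\le j .
\]
For $i\ge1$, multiply by $v_i^T$ and use $v_i^Tw^{(i)}=O(nu)\|\bar w_j\|$. This bounds the $i$th entry of $U\bar He_j$. Together with the case $i=0$, we obtain
\begin{equation}\label{eq:mgs}
\|\bar w_j-V\bar He_j\|=O(n^2u)\|\bar w_j\|,\qquad \|U\bar He_j\|=O(n^{5/2}u)\|\bar w_j\| .
\end{equation}

Call an upper Hessenberg matrix $H\in\mathbb R^{(k+1)\times k}$ \emph{admissible} if, for all $j\le k$,
\begin{equation}\label{eq:adm}
\max\{\|\bar w_j-VHe_j\|,\ \|UHe_j\|,\ \|(H-\bar H)e_j\|\}\le\ut\min\{\|\bar w_j\|,\|\bar He_j\|\}.
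\end{equation}
We have $\|V\|\le\sqrt{k+1}$ and $\|U\|\le k$. By \eqref{eq:mgs}, $\bar H$ is admissible, and so are its Hessenberg perturbations of columnwise relative size $O(nu)$.

For admissible $H$, put $f_j=\bar w_j-\At\bar z_j$ and $g_j=\bar w_j-VHe_j$. By \eqref{eq:model}, $\|\bar w_j\|\le1.1\|\At\|\|\bar z_j\|$. Hence
\begin{equation}\label{eq:arnoldi}
\begin{gathered}
VHe_j=\At\bar z_j+f_j-g_j,\\
\|f_j-g_j\|\le3\eps\|\At\|\|\bar z_j\|,\qquad \|UHe_j\|\le1.1\eps\|\At\|\|\bar z_j\| .
\end{gathered}
\end{equation}

\subsection{Stage 2: Least squares}
We need a backward error result that preserves both the Hessenberg form and the right-hand side.

\begin{lemma}\label{lem:ls}
The matrix $\bar R_k$ is the exact triangular QR factor of an admissible matrix. If $\bar R_k$ is nonsingular, there is an admissible $H$, with nonsingular triangular factor $R$, for which $y$ exactly minimizes $\|\beta e_1-Hy\|$. The minimal residual norms $\alpha_j$ over the first $j$ columns of $H$ satisfy
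\begin{equation}\label{eq:alpha}
\alpha_j=\beta\prod_{i\le j}\frac{|h_{i+1,i}|}{|r_{ii}|},\qquad
\frac{\alpha_j}{1+\ut}\le\bar\alpha_j\le(1+\ut)\alpha_j,\qquad 0\le j\le k,
\end{equation}
and $h_{j+1,j}\ne0$ for $j<k$.
\end{lemma}

\begin{proof}
Let $J_j$ be the exact rotation determined by the two computed numbers from which the $j$th rotation is formed, and let $s_j$ be its sine. The matrix $Q=J_1^T\cdots J_k^T$ is orthogonal and upper Hessenberg. The computed sines and cosines have relative errors $O(u)$, and applying a computed rotation has normwise backward error $O(u)$ \cite[Section 19.6]{Higham}. Thus $Q\left[\begin{smallmatrix}\bar R_k\\0\end{smallmatrix}\right]$ is a Hessenberg perturbation of $\bar H$ of columnwise relative size $O(ku)$.

Each entry of $Q^T\beta e_1$ is a product of $\beta$ with sines and at most one cosine. Its computed value therefore has relative error $O(ku)$. Back substitution has componentwise backward error $O(ku)$ \cite[Theorem 8.5]{Higham}. Hence
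\[
(\bar R_k+\Delta R)y=(I+\Theta)(Q^T\beta e_1)_{1:k},
\]
where $|\Delta R|\le O(ku)|\bar R_k|$ and $\Theta$ is diagonal with norm $O(ku)$. Set
\[
R=(I+\Theta)^{-1}(\bar R_k+\Delta R),\qquad H=Q\begin{bmatrix}R\\0\end{bmatrix}.
\]
Then $H$ is admissible and $y$ is its least squares solution. Also $\alpha_j=\beta|s_1\cdots s_j|$ and $|h_{j+1,j}|=|s_jr_{jj}|$, which gives \eqref{eq:alpha}. For $j<k$ the algorithm has divided by $\bar h_{j+1,j}$, so $s_j\ne0$.
\end{proof}

\subsection{Stage 3: Computing $\bar x_k$}
Let $f_b$ and $f_0$ be the errors in the computed $\bt$ and $\At x_0$. The initial and final steps satisfy
\begin{align}
\beta v_1&=\bt-\At x_0+f_b-f_0+g_0,&\|g_0\|&\le\ut\beta,\label{eq:start}\\
\bar x_k&=x_0+\bar Z_ky+\Delta x,&\|\Delta x\|&\le\ut(\|x_0\|+S_k).\nonumber
\end{align}
From \eqref{eq:start} and \eqref{eq:model},
\begin{equation}\label{eq:beta}
\beta\le2(\|\bt\|+\|\At\|\|x_0\|)\le2\|\At\|\xi,\qquad \beta\|t_1\|\le\xi_0 .
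\end{equation}
With $H$ from Lemma~\ref{lem:ls}, we obtain the identity
\begin{equation}\label{eq:identity}
\bt-\At\bar x_k=V(\beta e_1-Hy)-f_b+f_0-g_0+\sum_{j=1}^ky_j(f_j-g_j)-\At\Delta x .
\end{equation}
The first term has norm at most $\sqrt{k+1}\,\alpha_k\le2\sqrt k\,\bar\alpha_k$. Inserting the bounds above for the other terms proves Theorem~\ref{th:general}(i).

For \eqref{eq:resorig}, multiply \eqref{eq:identity} by $M_L$ before taking norms. The vector $M_Lf_j=M_L\bar w_j-A\bar z_j$ is the error in the product with $A$ minus the residual of the solve with $M_L$. Therefore
\[
\|M_Lf_j\|\le(\ut_A+1.1\gamma\ut_L)\|A\|\|\bar z_j\|,
\]
and the same holds for $f_0$ with $x_0$ in place of $\bar z_j$. Furthermore,
\begin{gather*}
\|M_Lf_b\|\le1.1\gamma\ut_L\|A\|\|x\|,\qquad \|M_Lg_0\|\le2\gamma\ut\|A\|\xi,\\
\|M_Lg_j\|\le1.1\gamma\ut\|A\|\|\bar z_j\|,\qquad \|A\Delta x\|\le\ut\|A\|(\|x_0\|+S_k).
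\end{gather*}
Since $\gamma\ge1$, adding these bounds gives \eqref{eq:resorig}.

\subsection{Stage 4: Bounding $S_k$}
Multiply $\bar z_j$, $\bar w_j$, and the $j$th columns of the Hessenberg and triangular matrices by $\omega_j$, and divide $y_j$ by $\omega_j$. This preserves \eqref{eq:adm}--\eqref{eq:beta} and leaves $S_k$ and the $\alpha_j$ unchanged. We may thus assume $\Omega=I$.

For a Hessenberg matrix $H$, let $E$ be the matrix with columns $He_j-e_j$, and write
\[
h_j=|h_{j+1,j}|,\qquad a_j=\|E_{1:j,j}\|,\qquad N_j^2=\sum_{i\le j}\|t_i\|^2,\qquad \hat\eta=\eta+\nu(1+\eta).
\]
Note that $\|Ee_j\|^2=a_j^2+h_j^2$.

\begin{lemma}\label{lem:growth}
Let $H$ be admissible, and let \eqref{eq:eta} and $\|Ee_j\|\le\hat\delta$ hold for $j\le k$. Then
\[
\beta\|\bar z_j\|\prod_{i<j}h_i\le(1+\eta)(\hat\delta+\hat\eta)^{j-1}\xi_0,\qquad j\le k .
\]
\end{lemma}

\begin{proof}
Multiply the identity in \eqref{eq:arnoldi} by $\At^{-1}$ and subtract $t_j$:
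\[
h_{j+1,j}t_{j+1}=\big(\bar z_j-t_j+\At^{-1}(f_j-g_j)\big)-\sum_{i\le j}E_{ij}t_i .
\]
Since $\|\bar z_j\|\le(1+\eta)\|t_j\|$, the term in parentheses has norm at most $\hat\eta\|t_j\|$. The Cauchy--Schwarz inequality gives $h_j\|t_{j+1}\|\le(\hat\eta+a_j)N_j$. Hence
\[
h_j^2N_{j+1}^2\le\big(h_j^2+(\hat\eta+a_j)^2\big)N_j^2\le(\hat\delta+\hat\eta)^2N_j^2 .
\]
Iterate, and use $\beta N_1\le\xi_0$ and $\|\bar z_j\|\le(1+\eta)N_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}(ii) and \eqref{eq:link}]
Every admissible $H$ has $\sigma_{\min}(H)\ge\sigma_k>0$ and $\|Ee_j\|\le\delta_k$. So $\bar R_k$ is nonsingular, and we take $H$ from Lemma~\ref{lem:ls}.

Let $y'$ be the least squares solution for the first $j-1$ columns, padded with zeros. Then $\|H(y-y')\|^2=\alpha_{j-1}^2-\alpha_k^2$, and the $j$th entry of $y-y'$ is $y_j$. With \eqref{eq:alpha} and $|r_{ii}|\ge\sigma_k$, this gives
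\[
|y_j|\le\frac{\alpha_{j-1}}{\sigma_k}\le\frac{\beta}{\sigma_k^{\,j}}\prod_{i<j}h_i .
\]
The first inequality is familiar from inexact Krylov methods \cite{SS}. Lemma~\ref{lem:growth} now yields
\[
\|\bar z_j\||y_j|\le(1+\eta)\xi_0\,q_k^{\,j-1}/\sigma_k .
\]
Also $\beta\le\|\At\|\beta\|t_1\|\le\|\At\|\xi_0$, so
\[
\|\bar z_j\|\le(1+\eta)\|\At^{-1}\|\le(1+\eta)\kappa(\At)\xi_0/\beta .
\]
Together with $|y_j|\le2\bar\alpha_{j-1}/\sigma_k$, this gives the second entry of the minimum in \eqref{eq:Sgeneral}.

Now let $k=n$ and $\alpha_n>0$. The matrix $V$ has a unit null vector $e$, and $\|Ue\|\ge1/2$ by \eqref{eq:VU}. Decompose $e$ orthogonally as $Hp+c(\beta e_1-Hy)/\alpha_n$, so that $\|p\|\le1/\sigma_n$ and $|c|\le1$. Since $Ue_1=0$, $\|UH\|\le\chi$, and $\|y\|\le\beta/\sigma_n$,
\[
\frac12\le\frac{\chi}{\sigma_n}\Big(1+\frac{\beta}{\alpha_n}\Big)\le\frac{2\chi\beta}{\sigma_n\alpha_n}.
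\]
By \eqref{eq:alpha}, $\bar\alpha_n\le5\chi\beta/\sigma_n$.

Finally put $\Phi=\|\At\|\|\bar Z_k\|_F$, and apply \eqref{eq:VU} and \eqref{eq:arnoldi} to $\bar H$. For all $p$,
\[
\big|\|\bar Hp\|-\|\At\bar Z_kp\|\big|\le5.2\eps\|\At\|\sum_j\|\bar z_j\||p_j|\le5.2\eps\Phi\|p\| .
\]
Taking $p=e_j$ in the first inequality also gives $\chi\le1.52\eps\Phi$. These two bounds imply \eqref{eq:link}.
\end{proof}

Condition \eqref{eq:delta} controls the columns of $E$ but does not give $\|E\|<1$. To prove Theorem~\ref{th:threshold}, we therefore replace singular values by weighted 1-norms.

\begin{lemma}\label{lem:weighted}
Let $H\in\mathbb R^{(k+1)\times k}$ be upper Hessenberg and $\theta<1$. Suppose that $\pi_1=1$, $\pi_2,\dots,\pi_k>0$, and $\pi_{k+1}\ge0$ satisfy
\begin{equation}\label{eq:weights}
\sum_i\pi_i|E_{ij}|\le\theta\pi_j,\qquad j\le k .
\end{equation}
Then the leading square blocks of $H$ are nonsingular. For $0\le l\le k$, let $y^{(l)}$ be the vector supported on the first $l$ entries with $\beta e_1-Hy^{(l)}=\varphi_le_{l+1}$ for some $\varphi_l$. Then
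\begin{equation}\label{eq:fom}
(1-\theta)\sum_j\pi_j|y^{(l)}_j|+\pi_{l+1}|\varphi_l|\le\beta .
\end{equation}
If $h_j\ne0$ for $j<k$, the least squares solution $y$ satisfies $(1-\theta)\sum_j\pi_j|y_j|\le\beta$.
\end{lemma}

\begin{proof}
Each leading square block of $E$ has norm at most $\theta$ in the 1-norm with weights $\pi_j$. This gives nonsingularity. Taking weighted absolute sums in
\[
\begin{bmatrix}y^{(l)}\\0\end{bmatrix}+\varphi_le_{l+1}=\beta e_1-Ey^{(l)}
\]
proves \eqref{eq:fom}, because the two terms on the left have disjoint supports.

The last claim uses the classical relation between minimal residual and Galerkin iterates \cite{Brown,EE}. For $l<k$, the vector $e_1$ and the first $l$ columns of $H$ are independent, so $\varphi_l\ne0$. For $1\le l\le k$ we also have $y^{(l)}_l\ne0$, since otherwise $e_1$ would lie in the span of the first $l-1$ columns. Hence every vector in $\mathbb R^k$ has the form $\sum_{l=0}^kc_ly^{(l)}$ with $\sum_lc_l=1$. Its squared residual norm is $\sum_lc_l^2\varphi_l^2$. The minimum has $c_l$ proportional to $\varphi_l^{-2}$, or $c_k=1$ and all other $c_l=0$ if $\varphi_k=0$. So $y$ is a convex combination of the $y^{(l)}$, and \eqref{eq:fom} applies.
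\end{proof}

The next lemma supplies weights that grow fast enough to offset Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:construct}
Let $0<2\hat\delta\le\theta$. Suppose that $\|Ee_j\|\le\hat\delta$ for $j\le k$ and $h_j\ne0$ for $j<k$. Then there are weights as in Lemma~\ref{lem:weighted} that satisfy \eqref{eq:weights} and
\[
\pi_j\prod_{i<j}h_i\ge(\theta-\hat\delta)^{j-1},\qquad j\le k .
\]
\end{lemma}

\begin{proof}
Write $\Pi_j^2=\sum_{i\le j}\pi_i^2$, with $\Pi_0=0$. Define $\pi_1=1$, $\pi_{k+1}=0$, and
\[
h_j\pi_{j+1}=\theta\pi_j-a_j\Pi_j,\qquad j<k .
\]
Put $c=(\theta-\hat\delta)/\hat\delta\ge1$ and $D_j=\pi_j^2-c\,\Pi_{j-1}^2$, so that $D_1=1$.

Suppose that $\pi_j>0$ and $D_j>0$. Then $\Pi_j^2\le2\pi_j^2$, so $a_j\Pi_j\le\sqrt2\,\hat\delta\pi_j<\theta\pi_j$. For $j<k$ this gives $\pi_{j+1}>0$. Using $h_j^2\le\hat\delta^2-a_j^2$ and the inequality $(X-Y)^2+cY^2\ge cX^2/(1+c)$, we get
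\begin{align*}
h_j^2D_{j+1}&\ge(\theta\pi_j-a_j\Pi_j)^2+c\,a_j^2\Pi_j^2-c\,\hat\delta^2\Pi_j^2\\
&\ge\theta(\theta-\hat\delta)\pi_j^2-\hat\delta(\theta-\hat\delta)(\pi_j^2+\Pi_{j-1}^2)\\
&=(\theta-\hat\delta)^2\big(\pi_j^2-c^{-1}\Pi_{j-1}^2\big)\ \ge\ (\theta-\hat\delta)^2D_j .
\end{align*}
By induction, $\pi_j$ and $D_j$ are positive for all $j\le k$. The stated lower bound follows from $\pi_j^2\ge D_j$. Finally, for all $j\le k$,
\[
\sum_i\pi_i|E_{ij}|\le a_j\Pi_j+h_j\pi_{j+1}\le\theta\pi_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold} and \eqref{eq:beorig}]
Put $\mu=1-2\delta$, $\lambda=\mu/(4n)$, and $\hat\delta=\delta+\lambda$. Then $1-2\hat\delta\ge\mu/2$, and $\nu(1+\eta)\le\lambda/4$ by \eqref{eq:hyp}.

\emph{Orthogonality and termination.} As for unpreconditioned GMRES \cite{PRS}, orthogonality is lost only when the residual is small. We show by induction that, if iteration $k$ is reached, then
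\begin{equation}\label{eq:induction}
\|Ue_j\|\le\lambda/4,\qquad j\le k .
\end{equation}
This holds for $k=1$. Assume it for $k$, and let $H$ be any admissible matrix. Since $\|\At\|\|\bar z_j\|\le(1+\eta)\kappa(\At)$, \eqref{eq:arnoldi} gives $\|f_j-g_j\|\le\lambda/4$ and $2\|UHe_j\|\le\lambda/4$. By \eqref{eq:VU} and \eqref{eq:delta},
\begin{equation}\label{eq:columns}
\|Ee_j\|\le\|VHe_j-v_j\|+2\|UHe_j\|+2\|Ue_j\|\le\hat\delta .
\end{equation}
The weights $\pi_j=2^{(j-1)/2}$ have $\sum_{i\le j+1}\pi_i^2<4\pi_j^2$. By Cauchy--Schwarz they satisfy \eqref{eq:weights} with $\theta=2\hat\delta$. Hence every admissible matrix has full column rank, and $\bar R_k$ is nonsingular. For $H$ from Lemma~\ref{lem:ls}, \eqref{eq:fom} gives
\[
\alpha_k\le|\varphi_k|\le2^{-k/2}\beta,\qquad \|y^{(k)}\|_1\le2\beta/\mu .
\]

Suppose that the stopping test fails. Then $\alpha_k>\tau\beta/2$, so $\bar h_{k+1,k}\ne0$ and $k<2\log_2(2/\tau)$. We have $\|\bar w_j\|\le1+\delta+\lambda/4\le2$, and so $\|UHe_j\|\le2\ut$. Multiplying $\beta e_1-Hy^{(k)}=\varphi_ke_{k+1}$ by $U$ gives
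\[
\|Ue_{k+1}\|=\frac{\|UHy^{(k)}\|}{|\varphi_k|}\le\frac{8\ut}{\mu\tau}\le\frac\lambda4 .
\]
This proves \eqref{eq:induction} for $k+1$. If the test failed at $k=n$, we would have $\|U\|\le\sqrt n\,\lambda/4<1/2$. By \eqref{eq:VU}, the $n+1$ columns of $V$ would be independent, which is impossible. The claims on termination follow.

\emph{The bound on $S_k$.} Let $k$ be the final iteration, so that \eqref{eq:columns} holds. Take $\theta=1-2\lambda$, which is at least $2\hat\delta$ because $4\lambda\le\mu$. Use the weights of Lemma~\ref{lem:construct}. With Lemma~\ref{lem:growth}, they give
\[
\beta\|\bar z_j\|\le(1+\eta)\xi_0\,\hat q^{\,j-1}\pi_j,\qquad
\hat q=\frac{\hat\delta+\hat\eta}{\theta-\hat\delta}\le\frac{\delta+\eta+5\lambda/4}{1-\delta-3\lambda}.
\]
Let $q_+=\max\{1,q\}$. Since $\lambda\le(1-\delta)/(4n)$, for $j\le k\le n$ we have
\[
\hat q^{\,j-1}\le q_+^{k-1}\Big(\frac{1+5/(16n)}{1-3/(4n)}\Big)^{n-1}\le e^{21/16}q_+^{k-1}\le4q_+^{k-1}.
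\]
Lemma~\ref{lem:weighted} gives $\sum_j\pi_j|y_j|\le2n\beta/\mu$. Therefore $S_k\le8nG\xi_0$.

\emph{The errors.} Since $\nu\le1/16$, we have $S_k\le8.5nG\xi$. By \eqref{eq:beta}, $\bar\alpha_k\le2\tau\|\At\|\xi$. Substitution in \eqref{eq:res} yields
\[
\|\bt-\At\bar x_k\|\le(4\sqrt n\,\tau+\eps_b+4\eps+34n\eps G)\|\At\|\xi\le\zeta\|\At\|\xi,
\]
which completes \eqref{eq:main}. If $\|x_0\|\le\|x\|$ and $\zeta\kappa(\At)\le1/4$, then
\[
\|x-\bar x_k\|\le2\zeta\kappa(\At)\|x\|\le\|x\|/2 .
\]
Thus $\xi\le4\|\bar x_k\|$, and \eqref{eq:be} follows. The same substitutions in \eqref{eq:resorig} give $\|b-A\bar x_k\|\le10n(\gamma\tau+\eps'G)\|A\|\xi$, and hence \eqref{eq:beorig}.
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{app:B}
Large intermediate vectors are a known cause of lost accuracy in Krylov methods \cite{Greenbaum}. We make the last addition in $\bar Z_n\bar y_n$ cancel two large vectors, so that the result lies on a coarse grid. The symbols $a_i$, $d_i$, $s$, $\lambda$, and $g$ below are local to this appendix.

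\subsection{The problem}
Take the orthogonal basis
\[
a_1=e_1-e_2,\qquad a_i=e_{i+1}\quad(1<i<n),\qquad a_n=e_1+e_2 .
\]
The orthogonal projectors onto these vectors have dyadic entries. Choose distinct $d_1,\dots,d_{n-1}\in(1-\delta,1)$ and $d_n\in(1,1+\eta)$, each three times a dyadic rational. Let $\mathcal I$ be the convex hull of $d_1,\dots,d_{n-1}$. By taking these points close to $1-\delta$, and $d_n$ close to $1+\eta$, we ensure that $\mathcal I$ is shorter than its distance from $d_n$ and that
\[
\Lambda:=\prod_{i<n}\frac{d_n-d_i}{d_i}>q^{n-1}-\frac12 .
\]
Fix a power of two $s$ with $s\sqrt n\le1/4$ and $d_n-1+s\sqrt n<\eta$. For a power of two $\lambda\le1/8$, define
\[
Aa_i=3a_i\ \ (i<n),\qquad Aa_n=\lambda a_n,\qquad Da_i=d_ia_i\ \ (i\le n),\qquad M_R^{-1}=A^{-1}D,
\]
\[
b=s\sum_{i<n}a_i+\lambda a_n,\qquad x=A^{-1}b=\frac s3\sum_{i<n}a_i+a_n .
\]
The matrices commute and are symmetric positive definite. The entries of $A$, $M_R^{-1}$, and $b$ are dyadic, and $AM_R^{-1}=M_R^{-1}A=D$. The solution $x$ does not depend on $\lambda$, and $\|b\|+\|A\|\|x\|<5$.

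\subsection{Exact arithmetic}
The vector $b$ has a nonzero component on every eigenvector of $D$, and the eigenvalues are distinct. So FGMRES takes exactly $n$ steps. The vector $v_j$ is a multiple of $p_{j-1}(D)b$, where $p_j$ is the monic polynomial of degree $j$ minimizing $\|p_j(D)b\|$.

Let $\lambda\to0$. For $j\le n-1$, the Gram matrix determining $p_j$ stays nonsingular at $\lambda=0$. Thus $p_j$ tends to the monic orthogonal polynomial for a positive measure on $d_1,\dots,d_{n-1}$, whose zeros lie in $\mathcal I$. In particular, $p_{n-1}(t)\to\prod_{i<n}(t-d_i)$. The vectors $v_1,\dots,v_{n-1}$ tend to an orthonormal basis of $a_n^\perp$. Therefore the lines spanned by $v_n$ and by $t_n=A^{-1}v_n$ tend to the line spanned by $a_n$.

We verify \eqref{eq:delta} and \eqref{eq:eta}, using $Az_j=Dv_j$ and $z_j=Dt_j$. For $j=n$ take $\omega_n=1/d_n$. Both relative errors then tend to zero. For $j<n$ take $\omega_j=1$. The limit of $\|(D-I)v_j\|$ is at most $\max_{i<n}(1-d_i)<\delta$. The vector $t_j$ is a multiple of $p_{j-1}(D)x$. For small $\lambda$, the choice of $\mathcal I$ gives $|p_{j-1}(d_i)|\le|p_{j-1}(d_n)|$ for all $i<n$. The part of $t_j$ orthogonal to $a_n$ thus has norm at most $s\sqrt n\|t_j\|$, and
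\[
\|(D-I)t_j\|\le(d_n-1+s\sqrt n)\|t_j\|<\eta\|t_j\| .
\]

Write $x=\sum_{j=1}^ny_jz_j$. Each term has the form $y_jz_j=c_jDp_{j-1}(D)x$. The polynomial $1-t\sum_jc_jp_{j-1}(t)$ has degree at most $n$, equals one at zero, and vanishes at $d_1,\dots,d_n$. It is therefore $\prod_i(1-t/d_i)$, so $c_n=(-1)^{n-1}/(d_1\cdots d_n)$. It follows that
\[
y_nz_n\to(-1)^{n-1}\Lambda a_n .
\]
Put $\Gamma=q^{n-1}-2>0$. The first two entries of $x$ are $1\pm s/3$. We can therefore fix $\lambda$ so small that \eqref{eq:delta} and \eqref{eq:eta} hold strictly, and that the first two entries of both $y_nz_n$ and $\sum_{j<n}y_jz_j=x-y_nz_n$ exceed $\Gamma$ in modulus.

\subsection{Floating point arithmetic}
Now let $u=2^{-p}\to0$, where $p$ is the length of the significand. The data are exactly representable for large $p$. The vectors $\bar x_1,\dots,\bar x_n$ are obtained by finitely many operations, and all divisors are nonzero in exact arithmetic. Hence the computed basis vectors, coefficients, residual estimates, and iterates converge to their exact values.

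The exact residuals are nonzero for $k<n$. Thus there is $\tau_0>0$ such that, for small $u$, the algorithm does not stop before iteration $n$ when $\tau\le\tau_0$. The backward errors for $k<n$ stay bounded away from zero, so they exceed $\Gamma u/8$ for small $u$. The strict inequalities of the previous subsection also persist.

Choose the integer $m$ with $2^m\le\Gamma<2^{m+1}$, and let $g=2^{m+1}u>\Gamma u$. Every floating point number of modulus at least $2^m$ is an integer multiple of $g$. The rounded sum of two multiples of $g$ is again a multiple of $g$, since it is either exact or has modulus at least $2^m$. Each of the first two entries of $\bar x_n$ is the rounded sum of two floating point numbers of modulus greater than $\Gamma$. Hence $a_1^T\bar x_n=lg$ for an integer $l$, and
\[
a_1^T(b-A\bar x_n)=2s-3lg=g\,(2s/g-3l).
\]
For small $u$, the number $2s/g$ is an integer and a power of two, so it is not divisible by three. Therefore $\|b-A\bar x_n\|\ge g/\sqrt2$. Since $\|b\|+\|A\|\|\bar x_n\|\le5$ for small $u$, the backward error of $\bar x_n$ is at least $\Gamma u/(5\sqrt2)\ge\Gamma u/8$. \qed

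\end{document}
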